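# The Dependence Threshold for Gaussian Approximation of Lag-Window Estimators and for Bootstrap Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the physical dependence coefficients $\delta(k)$ of a stationary time series may decay if the maximum deviation of a lag-window estimator over all positive Fourier frequencies is to admit a Gaussian approximation. We assume eight moments, a spectral density bounded above and away from zero, and a truncation lag of order $T^{a_s}$, $0<a_s<1$. Under $\delta(k)=O(k^{-1}\log^\beta k)$, the approximation holds for every such process if and only if $\beta<1/2$. This range includes non-summable coefficients, and processes for which asymptotic normality fails at a fixed frequency. We also study the multiplier bootstrap, under a bias condition and for a class of kernels containing the Gaussian kernel. If its bandwidth $b_T$ is polynomially larger than the truncation lag and $\log(T/b_T)\asymp\log^\tau T$, $0<\tau\le1$, it is valid for every such process if and only if $\beta+\tau<1/2$. The counterexamples are uncorrelated processes with moments of all orders.

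## 1. Introduction

This paper asks how much serial dependence simultaneous inference for the spectral density can tolerate. Let $X_1,\dots,X_T$ be observations from a centered, strictly stationary process with autocovariances $\gamma(j)$ and spectral density $f$. The lag-window estimator is

$$\widehat f_T(\lambda)=\frac1{2\pi}\sum_{|j|\le M_T}w(j/M_T)\,e^{-ij\lambda}\,\widehat\gamma(|j|),\qquad \widehat\gamma(j)=\frac1T\sum_{t=j+1}^TX_tX_{t-j}.\tag{1}$$

Put $S_T=\sqrt{T/M_T}\,(\widehat f_T-E\widehat f_T)$, and let $\xi_T$ be a centered Gaussian process with the same covariance function as $S_T$. With $\lambda_k=2\pi k/T$, $1\le k\le\lfloor T/2\rfloor$, the approximation of interest is

$$\sup_x\Big|P\big(\max_k|S_T(\lambda_k)|\le x\big)-P\big(\max_k|\xi_T(\lambda_k)|\le x\big)\Big|\longrightarrow0.\tag{2}$$

Kreiß, Leucht and Paparoditis (2024) proved (2), with a polynomial rate, and used it to justify multiplier bootstrap confidence bands. They require more than sixteen moments and physical dependence coefficients of order $k^{-\alpha}$ with $\alpha>3$, together with restrictions involving $M_T$.

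Earlier work derived Gumbel limits on a coarser grid of frequencies. Woodroofe and Van Ness (1967) treated linear processes and Liu and Wu (2010) nonlinear ones. Multivariate and locally stationary versions are due to Wu and Zaffaroni (2018) and Yang and Zhou (2022). Liu and Wu need summable dependence coefficients for asymptotic normality at one frequency, and polynomially decaying tail sums for the maximum. Chang et al. (2023) obtained a Gaussian approximation for spectral density matrices under strong mixing. For high-dimensional means under physical dependence, see Zhang and Wu (2017) and the rates in the recent preprint arXiv:2612.26982. To our knowledge, (2) has not been established for a general class of nonlinear processes with non-summable coefficients.

We show that, for spectral densities bounded above and away from zero, the boundary lies beyond summability. Suppose that the coefficients, measured in $L^8$, are $O(k^{-1}\log^\beta k)$. Then (2) holds for $\beta<1/2$ and can fail for $\beta=1/2$. Normal approximation at a single frequency can already fail for $\beta=0$. The bootstrap, with the kernels of Section 4 and a bandwidth $T^c$ of larger order than $M_T$, $c<1$, has the threshold $\beta=-1/2$. Bandwidths closer to $T$ move this threshold arbitrarily close to $1/2$.

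The usual approximation by finitely dependent variables is not enough here, because its error need not vanish at any dependence range below $T$. We show that this error is concentrated on few frequencies. These frequencies are random and could depend on where the estimator has been large so far. The main step is to show that they do not carry the maximum unless their variance is so large that the error is harmless.

Section 2 lists the assumptions. Section 3 contains the threshold for the Gaussian approximation and Section 4 the threshold for the bootstrap. The examples are constructed in Section 5. Auxiliary lemmas and all proofs are in Section 6.

## 2. Set up and Assumptions

Let $X_t=g(e_t,e_{t-1},\dots)$ with i.i.d. $e_t$. Following Wu (2005), put $\delta_m(k)=\|X_k-X_k'\|_m$, where $X_k'$ is obtained by replacing $e_0$ by an independent copy.

**Assumption 1($\beta$):** $EX_t=0$, and for some $m\ge8$ and $C<\infty$ we have $\|X_t\|_m<\infty$ and

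$$\delta_m(k)\le\bar\delta(k):=C\,\frac{\log^\beta(e+k)}{1+k},\qquad k\ge0.\tag{3}$$

The bound is summable only for $\beta<-1$. If $\delta_m(k)=O(k^{-\alpha})$ with $\alpha>1$, then (3) holds for every real $\beta$. Since (3) does not in general imply that $f$ is bounded, we assume this separately.

**Assumption 2:** The process has a spectral density with $0<\inf f\le\sup f<\infty$.

**Assumption 3:** The lag-window $w$ is even and continuous on $[-1,1]$ with $w(0)=1$, and $M_T\asymp T^{a_s}$ for some $0<a_s<1$.

For studentized statistics we also use the bias condition

$$\sup_\lambda|E\widehat f_T(\lambda)-f(\lambda)|=o(1/\log T).\tag{4}$$

By a *white noise* we mean a stationary uncorrelated process with positive variance. It satisfies Assumption 2, and the left side of (4) is zero.

Define vectors $W_t$ and $a(\lambda)$, indexed by $0\le j\le M_T$, through

$$W_{t,j}=\big(X_tX_{t-j}-\gamma(j)\big)1_{t>j},\qquad a_0(\lambda)=\frac1{2\pi\sqrt{M_T}},\qquad a_j(\lambda)=\frac{w(j/M_T)\cos(j\lambda)}{\pi\sqrt{M_T}}\quad(j\ge1).$$

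Then $S_T(\lambda)=T^{-1/2}\sum_{t=1}^T\langle a(\lambda),W_t\rangle$.

## 3. Gaussian Approximation beyond Summable Dependence

**Theorem 1.** *Let Assumptions 1($\beta$), 2 and 3 hold with $\beta<1/2$. Then (2) holds. If (4) holds as well, then*

$$\sup_x\Big|P\Big(\max_k\frac{|S_T(\lambda_k)|}{\widehat f_T(\lambda_k)}\le x\Big)-P\Big(\max_k\frac{|\xi_T(\lambda_k)|}{f(\lambda_k)}\le x\Big)\Big|\longrightarrow0.\tag{5}$$

**Theorem 2.** *Let Assumption 3 hold and let $\epsilon>0$.*

*(i) There is a white noise, satisfying Assumption 1($1/2$) for every $m$, for which the left sides of (2) and (5) both have limit superior at least $1-\epsilon$.*

*(ii) There is a white noise, satisfying Assumption 1($0$) for every $m$, for which*

$$\limsup_{T\to\infty}\ \sup_x\big|P(|S_T(\pi/2)|\le x)-P(|\xi_T(\pi/2)|\le x)\big|\ge1-\epsilon.$$

**Remark 1.**

(i) On the scale $\delta_m(k)=O(k^{-\alpha})$, and under Assumptions 2 and 3, the condition $\alpha>3$ can thus be relaxed exactly to $\alpha\ge1$. We claim no polynomial rate in this range, and we make no claim for unbounded spectral densities.

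(ii) Theorem 1 applies to the process in Theorem 2(ii). The maximum then admits a Gaussian approximation although the estimator at $\pi/2$ does not.

(iii) The exponent $1/2$ has the following interpretation. Innovations at a distance of order $T$ can move the normalized vector of sample autocovariances by order $\log^\beta T$ in Euclidean norm, irrespective of its dimension. This perturbation competes with a maximum of order at least $\sqrt{\log T}$.

## 4. Confidence Bands for the Spectral Density

Kreiß, Leucht and Paparoditis (2024) use a bootstrap based on the covariance estimator of Zhang, Paparoditis and Politis (2021). It can be written as follows.

**Step 1.** Independently of the data, generate centered, jointly Gaussian $\varepsilon_1^*,\dots,\varepsilon_T^*$ with $E\varepsilon_t^*\varepsilon_s^*=K((t-s)/b_T)$.

**Step 2.** Put $\widehat W_{t,j}=(X_tX_{t-j}-\widehat\gamma(j))1_{t>j}$ and $S_T^*(\lambda)=T^{-1/2}\sum_t\varepsilon_t^*\langle a(\lambda),\widehat W_t\rangle$. For $\alpha_0\in(0,1)$, let $q^*$ be the $(1-\alpha_0)$-quantile of $\max_k|S_T^*(\lambda_k)|/\widehat f_T(\lambda_k)$ under the conditional law $P^*$ given the data.

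**Step 3.** Use $\widehat f_T(\lambda_k)\big(1\pm q^*\sqrt{M_T/T}\big)$ as a simultaneous band for the values $E\widehat f_T(\lambda_k)$.

**Assumption 4($\tau$):** $K=K_0*K_0$, where $K_0\ge0$ is bounded, even and non-increasing on $[0,\infty)$, with $\int K_0^2=1$ and $\int x^2K_0(x)\,dx<\infty$. For some $c>0$ and $0<\tau\le1$, we have $b_T\ge M_TT^c$ for large $T$ and $\log(T/b_T)\asymp\log^\tau T$.

This kernel condition differs from theirs. It covers the Gaussian kernel used in their simulations, as well as the Bartlett and Parzen kernels.

**Theorem 3.** *Let Assumptions 3 and 4($\tau$) hold.*

*(i) If Assumptions 1($\beta$) and 2 and condition (4) hold, and $\beta+\tau<1/2$, then*

$$\sup_x\Big|P\Big(\max_k\frac{|S_T(\lambda_k)|}{\widehat f_T(\lambda_k)}\le x\Big)-P^*\Big(\max_k\frac{|S^*_T(\lambda_k)|}{\widehat f_T(\lambda_k)}\le x\Big)\Big|\xrightarrow{\ P\ }0,$$

*and the coverage probability of the band tends to $1-\alpha_0$.*

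*(ii) For every $\epsilon>0$ there is a white noise, satisfying Assumption 1($1/2-\tau$) for every $m$, for which the coverage probability has limit inferior at most $\epsilon$.*

**Remark 2.**

(i) Bandwidths $b_T\asymp T^c$ with $a_s<c<1$ correspond to $\tau=1$. On the scale $k^{-\alpha}$ they are valid for all $\alpha>1$ and can fail for $\alpha=1$. The choice $b_T=T\exp(-\log^{1/4}T)$ is valid for $\alpha=1$ too.

(ii) The proof of part (ii) gives white noises for which (2) holds, but for which, along a subsequence, $\max_k|S_T(\lambda_k)|$ exceeds any prescribed multiple of $\sqrt{\log T}$ with probability close to one. In the range $-1/2\le\beta<1/2$, the exact covariance in (2) therefore cannot be replaced by one computed from $f$ alone.

## 5. Construction of the Examples

From now on write $M=M_T$, $b=b_T$,

$$\ell=\log T,\qquad n=\lceil\exp((\log\ell)^2)\rceil.$$

Thus $n$ grows faster than every power of $\ell$, while $\log n$ grows more slowly than every positive power of $\ell$.

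We superpose components acting at widely separated sample sizes, a device familiar from counterexamples to the central limit theorem such as Herrndorf (1983). Here each component is a narrow-band filter with a slowly varying random gain.

Fix $Q>0$ and $u\ge0$. For a sample size $T$ we use one of two sequences $d=(d_k)_{k\ge0}$.

* **Model I:** $d_k=Q\ell^\beta T^{-1}1_{k<T}$, with $\beta\in\{0,1/2\}$ and $u>0$.
* **Model II:** $d_k=Q\ell^\beta k^{-1}1_{nb\le k\le T}$, with $\beta=1/2-\tau$ and $u=0$.

In both models there is $\kappa>0$ with $M|d|_2^2\le T^{-3\kappa}$ for large $T$. Let $\varepsilon_t,\zeta_t,\eta_t$ be independent standard normal variables, let $\phi(y)=\operatorname{sgn}(y)(|y|-u)_+$, and put

$$\theta_t=|d|_2\,\phi\Big(\frac1{|d|_2}\sum_kd_k\zeta_{t-k}\Big),\qquad F_t=\sum_{j=1}^Ma_j(\pi/2)\,\varepsilon_{t-j}.$$

Let $\rho$ be the autocovariance function of $\theta_tF_t$. Let $N_t$ be the minimum-phase moving average of the $\eta_t$ with autocovariances $T^{-2\kappa}1_{h=0}-\rho(h)$. Its existence is shown in Section 6. By construction, $\theta_tF_t+N_t$ is a white noise.

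Carry this out for multiples of four $T_1<T_2<\dots$ with $T_{i+1}\ge e^{T_i}$. Use the same sequence $(\varepsilon_t)$ for all $i$, and independent sequences $(\zeta_t),(\eta_t)$ for each $i$. Set

$$X_t=\varepsilon_t+\sum_{i\ge1}\big(\theta^{(i)}_tF^{(i)}_t+N^{(i)}_t\big).\tag{6}$$

The innovation $e_t$ consists of all normal variables with time index $t$; it can be coded by one real variable. Let $X^{<i}$ be the process obtained by keeping only the first $i-1$ terms of the series.

**Proposition 1.** *If $T_1$ is large enough, then $X$ and all $X^{<i}$ are white noises with variances in $[1,2]$. For every $m$ they satisfy Assumption 1($\beta$) with a constant not depending on $i$. For $T=T_i$,*

$$\|S_T(\pi/2)\|_2\ge\begin{cases}c\,P(|\zeta_0|>u)\,Q\,\ell^\beta&\text{in Model I},\\ c\,Q\sqrt\ell&\text{in Model II},\end{cases}$$

*where $c>0$ does not depend on $Q$, $u$ or $i$.*

## 6. Auxiliary Lemmas and Proofs

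The letters $c,C$ denote positive constants that may change, and $T$ is large. We write $x\lesssim y$ for $x\le C\ell^Cy$. Time intervals are intervals of integers, and $z(I)=\sum_{t\in I}z_t$. For a random vector, $\|V\|=(E|V|_2^2)^{1/2}$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $o(T)$ is at most twice its maximum over $T$ equally spaced points.

Let $\mathcal F_r=\sigma(e_t:t\le r)$, $\mathcal G_r=\sigma(e_t:t\ge r)$ and $\Pi_r=E[\,\cdot\mid\mathcal G_r]-E[\,\cdot\mid\mathcal G_{r+1}]$. If a prime denotes replacement of $e_r$ by an independent copy, then $\Pi_rV=E[V-V'\mid\mathcal G_r]$. Put $W_t^L=E[W_t\mid\mathcal G_{t-L}]$.

For martingale differences $D_r$ in dimension at most $T^2$ and fixed $p\ge2$,

$$\Big\|\,\Big|\sum_rD_r\Big|_\infty\Big\|_p^2\le C\ell\sum_r\big\||D_r|_\infty\big\|_p^2.\tag{7}$$

This follows from Pinelis (1994, Theorem 4.1), applied to the $q$-norm with $q\asymp\log T$.

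For a centered process $U_t=g_U(e_t,e_{t-1},\dots)$ in $L^8$, let $\delta^U$ denote its $L^8$ dependence coefficients, set to zero at negative arguments. Put

$$\Theta_H(U)=\sum_{k\le H}\delta^U(k)+\Big(H\sum_{k>H}\delta^U(k)^2\Big)^{1/2}.$$

Under Assumption 1($\beta$), for any $\beta$, we have $\Theta_H(X)\lesssim1$ for $H\le2T$. The first lemma adapts the argument for Proposition 1 of Liu and Wu (2010).

**Lemma 1.** *Let $U,V$ be two such processes. Let $\mathcal C$ be a set of at most $T^2$ vectors $(c_0,\dots,c_J)$, and put $\bar c_j=\max_{\mathcal C}|c_j|$. Let $I\subset[1,T]$ be an interval, $H\ge\max(J,|I|)$ and $0\le L\le\infty$. With $Z_t(c)=\sum_{j<t}c_j(U_tV_{t-j}-EU_tV_{t-j})$,*

$$\Big\|\max_{\mathcal C}\Big|\sum_jc_jU_j\Big|\Big\|_8\le C\sqrt\ell\,\Theta_H(U)\,|\bar c|_2,\tag{8}$$

$$\Big\|\max_{\mathcal C}\Big|\sum_{t\in I}E[Z_t(c)\mid\mathcal G_{t-L}]\Big|\Big\|_4\le C\ell\,\Theta_H(U)\Theta_H(V)\,|\bar c|_2\sqrt{|I|}.\tag{9}$$

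*Proof.* Split $\delta^U$ at $H$ and apply Young's inequality. For $y\ge0$ with at most $2H$ nonzero entries, this gives

$$\sum_r\Big(\sum_ty_t\delta^U(t-r)\Big)^2\le C\,\Theta_H(U)^2|y|_2^2.\tag{10}$$

Together with (7), applied to the projections $\Pi_r$, this proves (8).

The sum in (9) equals $\sum_r\Pi_r\sum_{t\in I_r}Z_t(c)$, where $I_r=I\cap(-\infty,r+L]$. Replacing $e_r$ changes the inner sum by

$$\sum_{t\in I_r}(U_t-U_t')\sum_{s\ge1}c_{t-s}V_s+\sum_{s\ge1}(V_s-V_s')\sum_{t\in I_r}c_{t-s}U_t'.$$

Put $y_s^2=\sum_{t\in I}\bar c_{t-s}^2$, so that $|y|_2^2=|I|\,|\bar c|_2^2$. By Hölder's inequality and (8), the maximum over $\mathcal C$ of this change has $L^4$ norm at most

$$C\sqrt\ell\Big(\Theta_H(V)|\bar c|_2\sum_{t\in I}\delta^U(t-r)+\Theta_H(U)\sum_sy_s\delta^V(s-r)\Big).$$

Now apply (7) and (10). ∎

In Lemmas 2, 3, 5 and 6, Assumptions 1($\beta$), 2 and 3 are in force, with arbitrary real $\beta$. The bounds in the next lemma do not grow with the dimension $M+1$, and their logarithmic factors matter.

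**Lemma 2.** *If $nM\le L\le H\le T$ and $I\subset[1,T]$ is an interval with $|I|\le H$, then*

$$\|W(I)-W^L(I)\|\le C\ell^\beta\sqrt H\,\log(eH/L).\tag{11}$$

*If $I\subset(T/2,T]$ is an interval with $|I|\ge nM$, then*

$$\big\|W(I)-E[W(I)\mid\mathcal G_{\lceil T/4\rceil}]\big\|\le C\ell^\beta|I|/\sqrt T.\tag{12}$$

*Proof.* Let $nM\le H\le T$. Let $\bar X$ equal $X$ on a subinterval of $[1,T]$ of length at most $2H$, and zero elsewhere. Let $\chi$ be the Euclidean operator norm of the map $y\mapsto(\sum_ty_t\bar X_{t-j})_{|j|\le M}$. Then $\chi^2$ is the norm of the Toeplitz matrix with entries $\sum_t\bar X_{t-j}\bar X_{t-j'}$.

The expectation of this matrix has norm at most $4\pi H\sup f$. As in Xiao and Wu (2012), we bound its centered part by the supremum of its symbol. By (9) with $J=2M$, this supremum has $L^4$ norm $\lesssim\sqrt{HM}\le H/\sqrt n$. Hence $\|\chi\|_4\le C\sqrt H$.

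Now let $I'\subset[1,T]$ be an interval with $|I'|\le H$ and $k=\min I'-r\ge2M$. Write

$$X_tX_{t-j}-X_t'X_{t-j}'=(X_t-X_t')X_{t-j}+X_t'(X_{t-j}-X_{t-j}').$$

After summation over $t\in I'$, $t>j$, each of the two terms is a subvector of the image of a vector $y$ under a map of the above type, built from $X$ or $X'$. The vector $y$ has at most $2H$ nonzero entries, of the form $X_s-X_s'$ with $s-r\ge k/2$. Thus $\||y|_2\|_4\le C\sqrt H\bar\delta(k)$, and

$$\|\Pi_rW(I')\|\le CH\bar\delta(k).\tag{13}$$

For (11), use the orthogonal decomposition

$$W(I)-W^L(I)=\sum_r\Pi_rW\big(I\cap(r+L,\infty)\big).$$

At most $2H$ nonzero terms have $r\ge\min I-H$. For each of them, cut the interval into blocks of length $L$ and apply (13) with $L$ in place of $H$. The term then has norm at most $CL\sum_{1\le i\le2H/L}\bar\delta(iL)\le C\ell^\beta\log(eH/L)$. The squared norms of the other terms add up to at most $CH^2\sum_{k>H}\bar\delta(k)^2\le CH\ell^{2\beta}$.

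Likewise, by (13), the square of the left side of (12) is at most $C|I|^2\sum_{k\ge T/4}\bar\delta(k)^2$. ∎

We next thin the grid. Let $\Lambda$ consist of every $\lfloor T/(nM)\rfloor$-th frequency $\lambda_k$, so that $|\Lambda|\asymp nM$. For $B\subset\Lambda$ write $|y|_B=\max_{\lambda\in B}|y(\lambda)|$.

Let $v=1$ or, when (4) holds, $v=1/E\widehat f_T$. In both cases $c\le v\le C$ and $|v'|\le CM$. For a cosine polynomial $h$ of degree at most $M$, Bernstein's inequality gives

$$(1-C/n)\sup|vh|\le|vh|_\Lambda\le\sup|vh|.\tag{14}$$

Define $A:\mathbb R^{M+1}\to\mathbb R^\Lambda$ by $(Ay)(\lambda)=v(\lambda)\langle a(\lambda),y\rangle$. We have

$$\int_0^\pi\langle a(\lambda),y\rangle^2d\lambda=\frac1{2\pi M}\Big(\frac{y_0^2}2+\sum_{j\ge1}w^2(j/M)y_j^2\Big).\tag{15}$$

The Cauchy–Schwarz inequality and the large sieve inequality $\sum_\Lambda h^2\le CnM\int_0^\pi h^2$ give

$$|Ay|_\Lambda\le C|y|_2,\qquad|Ay|_2^2\le Cn|y|_2^2.\tag{16}$$

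We use the following standard smoothing; see Chernozhukov, Chetverikov and Kato (2013). For $B\subset\Lambda$, $x\in\mathbb R$ and $0<\epsilon<1$, there is a smooth $h$ with

$$1\{|y|_B\le x\}\le h(y)\le1\{|y|_B\le x+\epsilon\},\tag{17}$$

such that the absolute values of all its second and third partial derivatives sum to at most $C\ell^2\epsilon^{-3}$.

**Lemma 3.** *Let $nM\le L\le2T/n$.*

*(i) There is a non-negative definite matrix $\Gamma_L$ with $\|\Gamma_L\|_{op}\lesssim1$ such that, for all intervals $I,I'\subset[1,T]$,*

$$\big\|\operatorname{Cov}(W^L(I),W^L(I'))-|I\cap I'|\,\Gamma_L\big\|_{op}\lesssim L.$$

*(ii) Let $G_L\sim\mathcal N(0,A\Gamma_LA^\top)$. If $L=\lceil T/n\rceil$, the Lévy distance between the laws of $T^{-1/2}|AW^L(I)|_B$ and $\sqrt{|I|/T}\,|G_L|_B$ is $O(n^{-c})$, uniformly over intervals $I\subset[1,T]$ and sets $B\subset\Lambda$.*

*Proof.* (i) The sequence $W_t^L$ is $L$-dependent, and stationary for $t>M$. Let $\Gamma_L$ be the long-run covariance of the stationary part, and let $V(q)$ be the covariance of a sum of $q$ consecutive terms of it. Then $V(q)=V(L)+(q-L)\Gamma_L$ for $q\ge L$, and $\|V(q)\|_{op}\lesssim q$ by (9). Taking $q=2L$ bounds $\Gamma_L$, and $\|V(q)-q\Gamma_L\|_{op}\lesssim L$ follows.

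The covariance of sums over disjoint intervals involves at most $L$ terms of each, so its norm is $\lesssim L$. Splitting $I$ and $I'$ at $M$ and at each other's endpoints proves the claim.

(ii) Cut $I$ into blocks of alternating lengths $\lceil T/\sqrt n\rceil$ and $L$, the last one possibly shorter. There are $O(\sqrt n)$ blocks. The sums of $T^{-1/2}AW_t^L$ over blocks of the same kind are independent.

By (7) and (9), the maximum norm of the total over the short blocks is $\lesssim n^{-1/4}$ in $L^2$. For the long blocks, the third moments of the maximum norms add up to $\lesssim n^{-1/4}$. The same holds for Gaussian vectors with the same covariances. By (i), these covariances add up to $(|I|/T)A\Gamma_LA^\top$, with entrywise error $\lesssim n^{-1/2}$. Lindeberg replacement and Gaussian interpolation, applied to (17) with $\epsilon=n^{-1/20}$, complete the proof. ∎

Part (i) of the next lemma follows the argument of Nazarov (2003); for its scale-free form see also Vijaykumar (2026). Part (ii) uses the hypercontractive method of Talagrand (1994) and Chatterjee (2014).

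**Lemma 4.** *Let $G$ be a centered Gaussian vector in $\mathbb R^d$ with covariance $\Sigma$ and standard deviations $\sigma_j>0$. Put $\mu=E|G|_\infty$.*

*(i) The density of $|G|_\infty$ at $y>0$ is at most $Cy^{-1}\min\{\log(ed),\,1+y^2/\min_j\sigma_j^2\}$.*

*(ii) If $\sigma\le\sigma_j\le2\sigma$ for all $j$, then $\operatorname{Var}|G|_\infty\le C\sigma^4\mu^{-2}\log(e\|\Sigma\|_{op}/\sigma^2)$.*

*Proof.* Remove coordinates that repeat others up to sign, and write $G_j=\langle v_j,g\rangle$ with $g$ standard normal.

(i) Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Put $u_j=y/\sigma_j$ and $\pi_j=P(|G|_\infty\le y\mid G_j=y)$. The density equals $y^{-1}\sum_j2\pi_ju_j\varphi(u_j)$.

Attach to each facet of the polyhedron $\{g:|G|_\infty\le y\}$ its outward normal rays. The resulting sets are disjoint up to null sets, because nearest points in a convex set are unique. Hence $\sum_j2\pi_j\bar\Phi(u_j)\le1$. The inequality $u\varphi(u)\le(1+u^2)\bar\Phi(u)$ gives the second bound. For the first, use this inequality only for the terms with $u_j^2\le4\log(ed)$. The other terms sum to at most $C$.

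(ii) The Poincaré inequality bounds the variance by $4\sigma^2$, so we may assume $\mu\ge9\sigma$. Let $\chi_j$ be the sign of $G_j$ if $j$ attains the maximum, and zero otherwise. Gaussian concentration gives

$$p_j:=E|\chi_j|\le P(|G_j|>\mu/2)+P(|G|_\infty\le\mu/2)\le e^{-q},\qquad q=\frac{\mu^2}{64\sigma^2}.$$

The gradient of $|G|_\infty$ in $g$ is $\sum_j\chi_jv_j$. With the Ornstein–Uhlenbeck semigroup $P_t$,

$$\operatorname{Var}|G|_\infty=2\int_0^\infty e^{-2t}\,E\Big|\sum_j(P_t\chi_j)v_j\Big|_2^2dt.$$

The expectation is at most $4\sigma^2$. By hypercontractivity it is also at most $\|\Sigma\|_{op}\sum_jp_j^{1+\tanh t}\le\|\Sigma\|_{op}e^{-q\tanh t}$. Substituting $y=\tanh t$ bounds the variance by $2\int_0^1\min\{4\sigma^2,\|\Sigma\|_{op}e^{-qy}\}\,dy$, which proves the claim. ∎

**Lemma 5.** *There is $c_0>0$ such that $x_T=c_0\sqrt\ell$ satisfies $P(|v\xi_T|_\Lambda\le x_T)\to0$.*

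*Proof.* We may take $v=1$. We first show that $\int_0^\pi ES_T^2\ge c$. For an interval $I$, consider the $L^2(d\lambda\otimes P)$ norm of $|I|^{-1/2}\langle a(\lambda),W(I)\rangle$. Let $L=nM$ and $H=n^2M$. By (11) and (15), replacing $W$ by $W^L$ changes this norm by $o(1)$, both for $I=[1,T]$ and for $I=(M,M+H]$. By Lemma 3(i), the two norms then differ by $o(1)$. So it suffices to treat $I=(M,M+H]$.

Let $s=\lfloor\sqrt M\rfloor$ and $\widetilde X_t=E[X_t\mid\mathcal G_{t-s}]$. Then $\|X_t-\widetilde X_t\|_4\lesssim s^{-1/2}$ and $\delta^{\widetilde X}\le\delta^X$. The Euclidean norm of a convolution is at most the Euclidean norm of one factor times the supremum of the Fourier transform of the other. By (8), replacing $X$ by $\widetilde X$ therefore changes $W(I)$ by $\lesssim Hs^{-1/2}$ in $\|\cdot\|$. By (15), the norm under consideration changes by $\lesssim n/\sqrt s$, which tends to zero.

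For $j>2s$, $s$-dependence gives

$$\operatorname{Var}\sum_{t\in I}\widetilde X_t\widetilde X_{t-j}=\sum_{|h|\le s}(H-|h|)(E\widetilde X_0\widetilde X_h)^2\ge cH.$$

Since $\int w^2>0$, (15) yields $\int_0^\pi ES_T^2\ge c$.

The function $ES_T^2$ is $\lesssim1$ by (9). By Bernstein's inequality it varies by $o(1)$ between neighbouring points of $\Lambda$. Hence it exceeds a positive constant at $M$ or more points of $\Lambda$. By (9) and (16), the covariance matrix of $S_T$ on $\Lambda$ has norm at most $n^2$. Each of these points therefore has correlation above $1/2$ with at most $Cn^4$ of the others. A greedy selection gives at least $\sqrt M$ of them with pairwise correlations at most $1/2$. Sudakov's inequality and Gaussian concentration, applied to the standardized variables at these points, finish the proof. ∎

**Lemma 6.** *Fix $\eta>0$. Let $G$ and $(G',V)$ be centered Gaussian, with $G,G'\in\mathbb R^\Lambda$ and $V\in\mathbb R^{M+1}$. Suppose that the covariances of $G$ and $G'$ differ entrywise by at most $n^{-1/4}$, and that $\|V\|\le\ell^{1/2-2\eta}$. Then, uniformly over all such vectors,*

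$$\sup_{x\ge x_T}\big|P(|G'+AV|_\Lambda\le x)-P(|G|_\Lambda\le x)\big|\to0.$$

*Proof.* By (17), Gaussian interpolation and Lemma 4(i), we may assume $G=G'$. Let $D$ be the set of frequencies at which $AV$ has variance above $n^{-2}$. By (16), $|D|\le n^4$. With probability tending to one, $|AV|_{\Lambda\setminus D}\le\ell/n$ and $|AV|_D\le\ell^{1/2-\eta}$. Apply Lemma 4(i) separately to $|G|_{\Lambda\setminus D}$ and $|G|_D$, omitting coordinates that vanish identically. The probability that the perturbation moves either maximum across $x$ is at most

$$Cx^{-1}\big(\ell^2/n+\ell^{1/2-\eta}\log n\big)+o(1)\to0.\qquad∎$$

**Proof of Theorem 1.** Fix $0<\eta<1/10$ with $\beta+4\eta<1/2$. Let $L=\lceil T/n\rceil$ and $G=G_L$. Put

$$Y(I)=T^{-1/2}AW^L(I),\qquad Y=Y([1,T]),\qquad R=T^{-1/2}\sum_{t=1}^T(W_t-W_t^L).$$

Then $vS_T=Y+AR$ on $\Lambda$, and $\|R\|\le C\ell^\beta\log n$ by (11). In particular,

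$$P\big(|AR|_\Lambda>\ell^{\beta+\eta}\big)=O(\ell^{-\eta}).\tag{18}$$

The main claim is

$$\sup_{x\ge x_T}\big|P(|Y+AR|_\Lambda\le x)-P(|Y|_\Lambda\le x)\big|\to0.\tag{19}$$

*Step 1: grouping the frequencies.* Fix $x\ge x_T$; all bounds will be uniform in $x$. Let $\sigma_\lambda$ be the standard deviation of $G(\lambda)$. Partition $\Lambda$ into

$$B_-=\{\sigma_\lambda\le x/(4\sqrt\ell)\},\qquad B_+=\{\sigma_\lambda\ge x\ell^{-\eta}\},$$

and $O(\log\ell)$ intermediate groups. On each intermediate group, $\sigma\le\sigma_\lambda\le2\sigma$ for some $\sigma$ such that $z=x/\sigma$ lies in $[\ell^\eta,4\sqrt\ell]$.

Say that a group $B$ *fails* if exactly one of $|Y|_B\le x$ and $|Y+AR|_B\le x$ holds. For (19) it suffices to show that each group fails with probability $O(\ell^{-\eta})$. By (18) and Lemma 3(ii), the failure probability is at most

$$P\big(\big||G|_B-x\big|\le2\ell^{\beta+\eta}\big)+O(\ell^{-\eta}).$$

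For $B_-$ the first term is at most $P(|G|_B>x/2)\le2/T$. For $B_+$ it is $O(\ell^{\beta+3\eta-1/2})$ by Lemma 4(i). For an intermediate group put $\mu=E|G|_B$. If $|\mu-x|>x/2$, the first term is $O(z^{-2})$, since $\operatorname{Var}|G|_B\le4\sigma^2$.

It remains to treat an intermediate group with $x/2\le\mu\le3x/2$. Choose the integer $p$ such that $\epsilon=2^{-p}$ satisfies

$$\epsilon\le z^{-2}\ell^\eta<2\epsilon.$$

Then $1/(32\ell)\le\epsilon\le\ell^{-\eta}$ and $p=O(\log\ell)$. The covariance of $G$ has norm at most $n^2$, and $\sigma\ge c_0/4$. Lemma 4(ii) gives

$$P\big(\big||G|_B-\mu\big|>\epsilon\mu/100\big)\le\frac{C\log n}{z^4\epsilon^2}\le C\ell^{-2\eta}\log n.\tag{20}$$

In Steps 2 to 4 we discard $O(p)$ events, each of probability $O(\ell^{-2\eta}\log^2n)$. Their total probability is $O(\ell^{-\eta})$.

*Step 2: splitting the remainder in time.* Let $t_i=\lfloor(1-2^{-i})T\rfloor$ for $1\le i\le p$, let $t_{p+1}=T$, and let $\mathcal G=\mathcal G_{\lceil T/4\rceil}$. Write $R=\sum_{i=0}^{p+1}R_i$, where

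$$R_0=\frac1{\sqrt T}\sum_{t>t_1}\big(E[W_t\mid\mathcal G]-W_t^L\big),\qquad R_1=\frac1{\sqrt T}\sum_{t\le t_1}(W_t-W_t^L),$$

$$R_i=\frac1{\sqrt T}\sum_{t_{i-1}<t\le t_i}\big(W_t-E[W_t\mid\mathcal G]\big),\qquad2\le i\le p+1.$$

The vector $R_0$ is $\mathcal G$-measurable, and $R_i$ is $\mathcal F_{t_i}$-measurable for $i\ge1$. We have $\|R_i\|\le C2^{-i}\ell^\beta\log n$. This follows from (11) for $i=1$, from (12) for $i\ge2$, and by subtraction from $R$ for $i=0$. We may therefore assume

$$|R_i|_2\le2^{-i}\ell^{\beta+\eta},\qquad0\le i\le p+1.\tag{21}$$

By (16), each of the random sets

$$D_i=\{\lambda\in B:|(AR_i)(\lambda)|>1/n\},\qquad0\le i\le p,$$

then has at most $n^4$ elements.

*Step 3: the frequencies in $D_i$ fall behind the maximum.* For $1\le i\le p$, split

$$Y=Y([1,t_i])+Y((t_i,t_i+L])+Y((t_i+L,T]).$$

By Lemma 3(ii) and (20), we may assume that the first term is bounded on $B$ by $(1-2^{-i})^{1/2}(1+\epsilon/100)\mu+Cn^{-c}$. By (9), we may assume that the second is bounded by $n^{-1/4}$.

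The third term is independent of $D_i$. Condition on $D_i$, with $|D_i|\le n^4$, and apply Lemma 3(ii) to this set, followed by a Gaussian union bound. Outside an event of probability $O(n^{-c})$,

$$|Y((t_i+L,T])|_{D_i}\le2^{-i/2}\sigma\log n\le C2^{-i}\mu\,\ell^{-\eta/2}\log n=o(2^{-i}\mu).$$

Since $(1-2^{-i})^{1/2}\le1-2^{-i-1}$, we obtain

$$|Y|_{D_i}\le\mu\,(1-2^{-i}/10).\tag{22}$$

For $i=0$, the set $D_0$ is independent of $Y([1,\lceil T/4\rceil-1])$. The same argument shows that this sum is $o(\mu)$ on $D_0$, and that the rest of $Y$ is at most $(\sqrt{3/4}+o(1))\mu$ on $B$. As $\sqrt{3/4}<0.9$, (22) holds for $i=0$ too.

*Step 4: comparing the two maxima.* Let $\lambda\in D:=\bigcup_{i\le p}D_i$, and let $i$ be the least index with $\lambda\in D_i$. By (16) and (21),

$$|(AR)(\lambda)|\le i/n+C2^{-i}\ell^{\beta+\eta}=o(2^{-i}\mu).$$

The last equality uses $\beta+\eta<1/2$. By (22), both $|Y|_D$ and $|Y+AR|_D$ are at most $\mu(1-\epsilon/20)$. On the remaining frequencies,

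$$|AR|_{B\setminus D}\le(p+1)/n+C|R_{p+1}|_2\le C\epsilon\,\ell^{\beta+\eta}=o(\epsilon\mu).$$

By (20) and Lemma 3(ii) we may also assume $|Y|_B\ge\mu(1-\epsilon/50)$. Both $|Y|_B$ and $|Y+AR|_B$ are then attained in $B\setminus D$, and they differ by at most $C\epsilon\ell^{\beta+\eta}$. By Lemmas 3(ii) and 4(i), the group fails with probability at most

$$C\epsilon\,\ell^{\beta+\eta}z^2/x+O(\ell^{-\eta})\le C\ell^{\beta+2\eta-1/2}+O(\ell^{-\eta})=O(\ell^{-\eta}).$$

This proves (19).

*Step 5: conclusion.* By Lemmas 3(ii) and 4(i), $|Y|_\Lambda$ may be replaced by $|G|_\Lambda$ in the second probability of (19). Let $(G',V)$ be centered Gaussian with the covariance of $(Y,R)$. Then $G'+AV$ has the law of $v\xi_T$ on $\Lambda$, and Lemma 6 applies by Lemma 3(i). So the distribution functions of $|vS_T|_\Lambda$ and $|v\xi_T|_\Lambda$ are uniformly close on $[x_T,\infty)$. Lemma 5 and monotonicity extend this to all $x$.

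By Lemma 4(i), $\log|v\xi_T|_\Lambda$ has density at most $C\ell$. The conclusion therefore survives multiplication of either maximum by $1+o_P(1/\ell)$. With $v=1$, (14) now gives (2). For (5), take $v=1/E\widehat f_T$ and use (14), (4) and the bound

$$\big\|\sup_\lambda|\widehat f_T(\lambda)-E\widehat f_T(\lambda)|\big\|_4\lesssim\sqrt{M/T},\tag{23}$$

which follows from (9) for every $\beta$. ∎

**Proof of Theorem 3(i).** For real sequences on $[1,T]$ put

$$[z,z']=\frac1T\sum_{t,s}K\Big(\frac{t-s}b\Big)z_tz_s',\qquad[z]=[z,z]^{1/2}.$$

Write $K_0(y)=\nu((|y|,\infty))$ almost everywhere, for a measure $\nu$ with $\int(1+r)^3\nu(dr)<\infty$. With $I_{x,r}=\{t\in[1,T]:|t-bx|<br\}$,

$$[z,z']=\frac1T\iiint z(I_{x,r})\,z'(I_{x,r'})\,dx\,\nu(dr)\,\nu(dr').\tag{24}$$

The interval $I_{x,r}$ has at most $2b(1+r)$ elements. It is empty unless $x$ lies in a set of length $C(1+r)T/b$.

For a vector-valued sequence, apply $[\,\cdot\,]$ coordinatewise, and let $|\cdot|$ be the maximum or the Euclidean norm. Minkowski's inequality in (24) gives

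$$\big\||z(I_{x,r})|\big\|_2\le\Delta(1+r)\sqrt b\ \text{ for all }x,r\quad\Longrightarrow\quad\big\||[z]|\big\|_2\le C\Delta.\tag{25}$$

Take $L=\lfloor b/n\rfloor$ and $v=1/E\widehat f_T$. Decompose

$$\widehat W_t=W_t^L+(W_t-W_t^L)-\omega_t,\qquad\omega_{t,j}=(\widehat\gamma(j)-\gamma(j))1_{t>j}.$$

Correspondingly, $vS_T^*=G^*+AV^*-\Omega^*$ on $\Lambda$, where the three terms are jointly Gaussian under $P^*$.

The conditional covariances of $G^*$ are $[AW^L(\lambda),AW^L(\lambda')]$. By Lemma 3(i) and $\int K_0^2=1$, their expectations differ from the entries of $A\Gamma_LA^\top$ by $\lesssim L/b$. To bound the fluctuations, fix $r,r'$ in (24), put $\bar r=1+\max(r,r')$, and cut the $x$-axis into pieces of length $3\bar r$. There are $O(T/b)$ contributing pieces, and alternate pieces are independent. By (9), the maximum over $\lambda,\lambda'$ of one contribution has $L^2$ norm $\lesssim\bar r^2b/T$. Applying (7) and integrating over $r,r'$ gives

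$$\Big\|\max_{\lambda,\lambda'}\big|[AW^L(\lambda),AW^L(\lambda')]-(A\Gamma_LA^\top)(\lambda,\lambda')\big|\Big\|_2\lesssim\frac Lb+\sqrt{\frac bT}\lesssim n^{-1/2}.\tag{26}$$

By (11) and (25), $(E^*|V^*|_2^2)^{1/2}=O_P(\ell^\beta\log n)$.

Next, $|E\widehat\gamma(j)-\gamma(j)|=j|\gamma(j)|/T\lesssim1/T$, because $|\gamma(j)|\le\sum_k\bar\delta(k)\bar\delta(k+j)$. Together with (9), this gives $\||A\omega_t|_\Lambda\|_2\lesssim T^{-1/2}$ for every $t$. By (25),

$$\big\||[A\omega]|_\Lambda\big\|_2\lesssim\sqrt{b/T},\tag{27}$$

so $|\Omega^*|_\Lambda=O_P(n^{-c})$.

By Lemma 6, applied conditionally, the distribution function of $|G^*+AV^*|_\Lambda$ under $P^*$ is uniformly close on $[x_T,\infty)$, in probability, to that of $|G_L|_\Lambda$. With the present $L$, (11) gives

$$\Big\|T^{-1/2}\sum_{t=1}^T(W_t-W_t^L)\Big\|\le C\ell^\beta\log(eT/L)\le C\ell^{\beta+\tau}.$$

Since $\beta+\tau<1/2$, a second application of Lemma 6 compares $|G_L|_\Lambda$ with $|v\xi_T|_\Lambda$. As in Step 5 above, we extend the comparison to all $x$, restore $\Omega^*$ and the full grid, and replace $v$ by $1/\widehat f_T$ on the bootstrap side and by $1/f$ on the Gaussian side. Consistency now follows from (5). The coverage statement follows because the Gaussian maximum has a continuous distribution function. ∎

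**Proof of Proposition 1.** Consider one component. Its autocovariance $\rho$ vanishes for $|h|\ge M$ and is bounded by $C|d|_2^2$. The norm $|y|_*=|y|_1+M|y|_\infty$ on two-sided sequences is submultiplicative under convolution, and $|T^{2\kappa}\rho|_*\le CT^{-\kappa}$. Hence the Fourier coefficients $l_h$ of $\log\big(1-T^{2\kappa}\sum_h\rho(h)e^{ih\lambda}\big)$ satisfy $|l|_*\le CT^{-\kappa}$.

The outer spectral factor

$$\exp\Big(l_0/2+\sum_{h\ge1}l_hz^h\Big)=\sum_k\psi_kz^k$$

is a polynomial of degree less than $M$, by the Fejér–Riesz theorem. Expanding the exponential gives $|\psi_0|\le2$ and $|\psi_k|\le1/M$ for $k\ge1$. The process $N_t=T^{-\kappa}\sum_k\psi_k\eta_{t-k}$ has the required autocovariances. The summands in (6) are mutually uncorrelated white noises, and $\sum_iT_i^{-2\kappa}\le1$ if $T_1$ is large.

Since $\phi$ is Lipschitz with $\phi(0)=0$, the $L^m$ dependence coefficients of $\theta_tF_t$ and of $N_t$ are at most

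$$C_m\big(d_k+T^{-\kappa}M^{-1}1_{k\le M}\big)\qquad\text{and}\qquad C_mT^{-\kappa}\big(1_{k=0}+M^{-1}1_{k\le M}\big),\tag{28}$$

respectively. Summed over the components, the terms containing $T^{-\kappa}$ give $O((1+k)^{-1-\kappa})$. The terms $d_k$ give $O(\bar\delta(k))$. In Model I this follows from the rapid growth of the $T_i$. In Model II the supports are disjoint, and $\log k\asymp\log T_i$ on the $i$-th support.

For the variance bound, let $T=T_i$, drop the index $i$, and write $X_t=X_t^\circ+\theta_tF_t$. The pair $(X^\circ,F)$ is independent of $\zeta$, and $EF_tX_s^\circ=EF_t\varepsilon_s$. By symmetry, $E\theta_t\theta_s\zeta_r=0$. Gaussian integration by parts gives $E\theta_t\zeta_r=c_ud_{t-r}$, with $c_u=P(|\zeta_0|>u)$ and $d_k=0$ for $k<0$. Therefore

$$E[X_tX_{t-j}\zeta_r]=c_u\,a_j(\pi/2)\,d_{t-r}\,1_{j\ge1},\qquad0\le j\le M.$$

Since $\sum_{j\ge1}a_j(\pi/2)^2\ge c$, it follows that

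$$E[S_T(\pi/2)\zeta_r]\ge c\,c_uT^{-1/2}\sum_{k\le T/2}d_k,\qquad M<r\le T/2.$$

Bessel's inequality gives $\|S_T(\pi/2)\|_2\ge c\,c_u\sum_{k\le T/2}d_k$. The last sum is at least $Q\ell^\beta/2$ in Model I and at least $cQ\ell^{\beta+\tau}$ in Model II. ∎

**Proof of Theorems 2 and 3(ii).** We take $v=1$ and choose the $T_i$ inductively. A superscript $<i$ marks quantities computed from $X^{<i}$. Let $\sigma_0^2=1+8\sup_{T,\lambda}|a(\lambda)|_2^2$, which does not depend on $Q$ or $u$.

Once $T_1,\dots,T_{i-1}$ are fixed, $X^{<i}$ is a white noise of variance at most two that depends on finitely many innovations. Only finitely many of its fourth-order cumulants are nonzero. For $Z_t=\langle a(\lambda),W_t^{<i}\rangle$, the cumulant expansion gives

$$\sum_s|\operatorname{Cov}(Z_t,Z_s)|\le8|a(\lambda)|_2^2+O(1/M)\le\sigma_0^2$$

for large $T$, uniformly in $t$ and $\lambda$. By Theorem 1 and a Gaussian union bound, we can choose $T=T_i$ so large that

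$$\sup_\lambda\|S_T^{<i}(\lambda)\|_2\le\sigma_0,\qquad P\big(\max_k|S_T^{<i}(\lambda_k)|>2\sigma_0\sqrt\ell\big)\le1/i.\tag{29}$$

In Model II we also require

$$P\big(|[AW^{<i}]|_\Lambda>2\sigma_0\big)\le1/i.\tag{30}$$

This is possible by (26), because $W^L=W$ for the process $X^{<i}$ and large $T$.

All limits below are taken along $T=T_i$. By (28) and $T_{i+1}\ge e^{T_i}$, the process $N^{(i)}$ and all components after the $i$-th together have $\Theta_H\le CT^{-\kappa}$ for $M\le H\le T$.

*Theorem 2.* Use Model I. By Kolmogorov's maximal inequality, $\theta_t^{(i)}=0$ for all $t\in[1,T]$ with probability at least $1-8/u^2$. On this event the sample coincides with that of $X^\circ=X-\theta^{(i)}F^{(i)}$.

The expectations of the estimators based on $X$ and $X^\circ$ differ by at most $CM|d|_2^2\lesssim M/T$, which is $o(\sqrt{M/T})$. Moreover $\Theta_T(X^\circ-X^{<i})\le CT^{-\kappa}$. By (9), on this event $S_T$ and $S_T^{<i}$ differ uniformly by $o_P(1)$.

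For $\beta=1/2$, (29) and Proposition 1 now give

$$P\big(\max_k|S_T(\lambda_k)|\le3\sigma_0\sqrt\ell\big)\ge1-\frac8{u^2}-o(1),\qquad P\big(\max_k|\xi_T(\lambda_k)|\le4\sigma_0\sqrt\ell\big)\le\frac{C\sigma_0}{c_uQ}.$$

Choose first $u$ and then $Q$ large. This proves (i) for (2). It also proves it for (5), because $f$ is constant and $\widehat f_T\to f$ uniformly in probability by (23).

For $\beta=0$, Chebyshev's inequality gives $P(|S_T(\pi/2)|\le u\sigma_0+1)\ge1-9/u^2-o(1)$. By Proposition 1, the corresponding Gaussian probability is at most $C(u\sigma_0+1)/(c_uQ)$. This proves (ii).

*Theorem 3(ii).* Use Model II, in which $|d|_2\lesssim(nb)^{-1/2}$. For $M\le H\le\min\{T,2b(1+r)\}$, (28) gives

$$\Theta_H(X-X^{<i})\le C\sqrt H\,|d|_2+CT^{-\kappa}\lesssim\sqrt{(1+r)/n}.$$

By (9) and (25), $|[A(W-W^{<i})]|_\Lambda=o_P(1)$. Together with (27) and (30), this shows that, with probability tending to one, all conditional standard deviations of $S_T^*$ on $\Lambda$ are at most $3\sigma_0$. A Gaussian union bound, (14) and (23) then give $q^*\sup\widehat f_T\le7\sigma_0\sqrt\ell$ with probability tending to one.

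The coverage probability is therefore at most $P(\max_k|S_T(\lambda_k)|\le7\sigma_0\sqrt\ell)+o(1)$. Since $\beta=1/2-\tau<1/2$, Theorem 1 applies to $X$. With Proposition 1, it bounds the coverage probability by

$$P\big(|\xi_T(\pi/2)|\le7\sigma_0\sqrt\ell\big)+o(1)\le C\sigma_0/Q+o(1).$$

Taking $Q$ large completes the proof. ∎
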